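# Akaike's Criterion for Exponential Models With Locally Chosen Degrees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a density by exponentials of piecewise polynomials, when a regular partition and a separate degree for each of its intervals are selected by maximum likelihood with a penalty of $c/n$ per parameter. There are exponentially many such models of each dimension, and the known risk bounds require $c$ to be far above Akaike's value $1$. We determine the critical value of $c$. An oracle inequality holds above it, and the criterion overfits below it. This value is given by the expected maximum of a chi-square random walk, and goes from $1/2$ for histograms to about $0.925$ for unbounded degrees. Akaike's criterion is therefore valid without any correction. We deduce that it attains the minimax rate over spatially inhomogeneous Besov balls of arbitrarily high smoothness, although it uses only regular partitions.**

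***Index Terms*—Adaptive density estimation, Akaike's information criterion, exponential families, minimal penalty, model selection, random walk.**

## I. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with distribution $P$ and density $s$ with respect to the Lebesgue measure $\mu$ on $[0,1]$. Castellan [1] proposed to estimate $s$ by a density whose logarithm is a piecewise polynomial. A model $\mathfrak m$ consists of a partition and of one degree for each interval. It is selected by minimizing

$$-P_n(\log \hat s_{\mathfrak m})+c\,D_{\mathfrak m}/n,$$

where $P_n$ is the empirical measure, $\hat s_{\mathfrak m}$ the maximum-likelihood estimator, and $D_{\mathfrak m}$ the number of parameters. Akaike's criterion (AIC) [2] is the case $c=1$.

Likelihood estimation in such models goes back to Crain [3] and to Barron and Sheu [4], and general selection criteria were studied by Yang and Barron [5]. For regular partitions, Castellan showed that any $c>1/2$ is suitable if all the intervals carry the same degree. If the degrees vary freely in $\{0,\dots,r\}$, $r\ge1$, her theorem and her weights require

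$$c>\left(\sqrt{1/2}+\sqrt{3\log(e(2r+1))}\right)^2>10 .$$

We ask what the freedom of the degrees really costs, and in particular whether AIC remains valid.

The smallest suitable penalty is well understood when there are few models of each dimension. It is then half of Akaike's penalty, or of its least-squares analog; see Castellan [6], Birgé and Massart [7], and Lerasle [8]. For richer collections, sufficient penalties are usually obtained by counting the models. Lower bounds for particular Gaussian collections are given in [7] and by Sorba [9], and Arlot [10, Sec. 4.7] surveys these partial results. To our knowledge, the critical constant for locally chosen degrees has not been determined, even in a Gaussian framework.

In this correspondence, we compute this constant and prove that it is always smaller than $1$, even for unbounded degrees. Instead of counting models, we maximize over the degree inside each interval and add up the resulting gains. Shibata [11] and Woodroofe [12] observed that, for one nested sequence of correct models, such a gain is asymptotically the maximum of a random walk. We show that a correct model is asymptotically the least favorable case, uniformly over the density and the intervals. An argument of Kingman [13] from queueing theory then gives exactly Akaike's constant as a strict upper bound.

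## II. STATISTICAL FRAMEWORK AND RESULTS

### A. Exponential Models With Variable Degrees

Let $\mathcal M_n$ be a family of partitions of $[0,1]$ into intervals, and let $|m|$ be the number of intervals of $m$. We make the following assumption, which is $(\mathbf H_1)$ in [1].

$(\mathbf H)$: For some constant $\Gamma$ and every $D$, at most $\Gamma D^\Gamma$ partitions of $\mathcal M_n$ have $D$ intervals.

The main example is the family of *regular* partitions, whose intervals have equal lengths. Let $\mathcal N$ be a nonempty, possibly infinite, subset of $\mathbb N=\{0,1,\dots\}$. For $n\geq 3$, set $R_n=n/(\log n)^2$. The collection $\mathfrak M_n$ consists of all $\mathfrak m=(m,(r_I)_{I\in m})$ with $m\in\mathcal M_n$ and

$$r_I\in\mathcal N,\qquad (r_I+1)^2\le R_n\,\mu(I)\qquad\text{for all } I\in m. \tag{1}$$

We assume that $\mathfrak M_n$ is nonempty, and we discard the partitions that do not occur in it.

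Let $\mathcal P_{\mathfrak m}$ be the space of functions that are polynomials of degree at most $r_I$ on each $I\in m$. The model $\mathcal E_{\mathfrak m}$ is the set of densities with logarithm in $\mathcal P_{\mathfrak m}$. Its dimension is $D_{\mathfrak m}=\sum_{I\in m}(r_I+1)-1$.

### B. Penalized Maximum-Likelihood Estimators

Let $\hat s_{\mathfrak m}$ maximize $P_n(\log t)$ over $t\in\mathcal E_{\mathfrak m}$, with $\hat s_{\mathfrak m}=1$ if there is no maximizer. Given $c>0$, we set $\tilde s=\hat s_{\hat{\mathfrak m}}$, where

$$\hat{\mathfrak m}\in\operatorname*{argmin}_{\mathfrak m\in\mathfrak M_n}\{-P_n(\log\hat s_{\mathfrak m})+cD_{\mathfrak m}/n\}.$$

The partition of $\hat{\mathfrak m}$ is denoted by $\hat m$. We use the losses

$$K(p,q)=\int p\log\frac pq\,d\mu,\qquad h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2d\mu,$$

which satisfy $2h^2\le K$. The information projection $\bar s_{\mathfrak m}$ achieves $K(s,\mathcal E_{\mathfrak m})=\min_{t\in\mathcal E_{\mathfrak m}}K(s,t)$. We recall from [1], [3], [4] that, when the likelihood has a maximizer,

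$$\int g\,\bar s_{\mathfrak m}\,d\mu=P(g),\qquad \int g\,\hat s_{\mathfrak m}\,d\mu=P_n(g)\qquad\text{for all } g\in\mathcal P_{\mathfrak m}, \tag{2}$$

and $K(s,\hat s_{\mathfrak m})=K(s,\mathcal E_{\mathfrak m})+K(\bar s_{\mathfrak m},\hat s_{\mathfrak m})$. A maximizer exists as soon as each $I$ contains more than $r_I$ distinct observations.

### C. The Critical Constant

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, and let $S_k=\frac12\sum_{j\le k}\xi_j^2$, with $S_0=0$. Define

$$W(c)=\boldsymbol E\Big[\sup_{k\in\mathcal N}(S_k-ck)\Big],\qquad F(c)=\frac12-c+W(c),$$

$$c_{\mathcal N}=\inf\{c>0: F(c)<0\}.$$

Since $F(c+t)\le F(c)-t$ for $t>0$, the function $F$ is positive below $c_{\mathcal N}$ and negative above it.

*Proposition 2.1:* We have $1/2\le c_{\mathcal N}\le c_{\mathbb N}<1$, and $c_{\mathcal N}=1/2$ if and only if $\mathcal N$ has one element. If $\mathcal N=\{0,\dots,r\}$ with $1\le r\le\infty$, then $c_{\mathcal N}$ is the root $c_r>1/2$ of

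$$c-\frac12=\sum_{k=1}^{r}\frac1k\,\boldsymbol E\,(S_k-ck)_+ . \tag{3}$$

Numerically, $c_1\approx0.690$, $c_2\approx0.776$, $c_3\approx0.823$, and $c_\infty\approx0.925$. The proofs do not use these values.

### D. The Main Theorems

*Theorem 2.1:* Assume $(\mathbf H)$ and $\|\log s\|_\infty\le M$. Let $c>c_{\mathcal N}$ and $C_1>c/(c-c_{\mathcal N})$. There is a constant $C_2=C_2(M,\Gamma,\mathcal N,c,C_1)$ such that, for every $x>0$, with probability at least $1-e^{-x}-C_2n^{-2}$,

$$K(s,\tilde s)\le C_1\inf_{\mathfrak m\in\mathfrak M_n}\Big\{K(s,\mathcal E_{\mathfrak m})+c\frac{D_{\mathfrak m}}n\Big\}+C_2\frac{1+x}n. \tag{4}$$

Moreover,

$$\boldsymbol E\big[2h^2(s,\tilde s)\big]\le C_1\inf_{\mathfrak m\in\mathfrak M_n}\Big\{K(s,\mathcal E_{\mathfrak m})+c\frac{D_{\mathfrak m}}n\Big\}+\frac{C_2}n. \tag{5}$$

In particular, these bounds hold for AIC, whatever $\mathcal N$ is.

*Theorem 2.2:* Take the regular partitions and $0<c<c_{\mathcal N}$. Assume that $\log s$ is Hölder continuous with some positive exponent. There is $\kappa>0$ such that, with probability tending to one,

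$$|\hat m|\ge\kappa R_n\qquad\text{and}\qquad h^2(s,\tilde s)\ge\kappa/(\log n)^2 .$$

*Remark 1:* For the uniform density, the right-hand side of (5) is of order $1/n$. Theorem 2.1 is thus false for every $c<c_{\mathcal N}$. We do not treat the case $c=c_{\mathcal N}$.

*Remark 2:* The assumption on $s$ in Theorem 2.1 is that of [1, Theorem 2.1]. The bound given there concerns bounded degrees and the Hellinger risk restricted to an event $\{\tilde s\ge\rho_n\}$, and it involves $\|\log(s/\bar s_{\mathfrak m})\|_\infty$. None of these restrictions appears above, and the leading constant is explicit.

*Remark 3:* A sum of chi-square tail probabilities over the models cannot reach $c=1$. For $\mathcal N=\{0,1\}$, the number of regular models of dimension $d$ grows like $(1.618\ldots)^d$, while $\boldsymbol P(S_d>d)$ decays at the exponential rate $(2/e)^{d/2}=(0.857\ldots)^d$.

### E. Applications

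From now on in this section, the partitions are regular.

*1) Spatial Adaptation:* Let $\mathcal S(\alpha,l,L)$ be the set of densities whose logarithm has norm at most $L>0$ in the Besov space $\mathcal B_{\alpha,l,\infty}([0,1])$; see [14].

*Proposition 2.2:* Let $1\le l\le\infty$ and $\alpha>1/l$.

i) If $\mathcal N=\mathbb N$ and $c>c_\infty$, for instance if $c=1$, then

$$\sup_{s\in\mathcal S(\alpha,l,L)}\boldsymbol E\big[h^2(s,\tilde s)\big]\le C\,n^{-2\alpha/(2\alpha+1)} .$$

ii) Let $\mathcal N$ be finite and $l<2$, and set $\beta=\alpha+1/2-1/l<\alpha$. For large $n$ and any rule that selects $\hat{\mathfrak m}$ in $\mathfrak M_n$, the same supremum is at least $\kappa\,n^{-2\beta/(2\beta+1)}$.

The rate in i) is the minimax rate [15]. It was obtained in [1, Proposition 2.1] for $l\ge2$ and $\alpha<r+1$. Part ii) shows that the condition $l\ge2$ cannot be removed while the degrees stay bounded.

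Rates without logarithmic loss for $l<2$ are known for other estimators, based on special families of wavelet coefficients [16] or on irregular dyadic partitions [17], with penalties that reflect the size of these families. In [17], a logarithm is lost when the maximal degree grows with $n$. Part i) needs neither irregular partitions, nor an upper bound on $\alpha$, nor a modification of AIC.

*2) The Optimal Constant:* The next result identifies the best value of $c$ for a class of smooth densities.

*Proposition 2.3:* Let $\mathcal N$ be finite with $r=\max\mathcal N\ge1$, and let $c>c_{\mathcal N}$. Assume that $f=\log s$ is of class $C^{r+1}$ on $[0,1]$, that $f^{(r)}$ has no zero, and that $f^{(r+1)}\not\equiv0$. Then, in probability,

$$\frac{K(s,\tilde s)}{\min_{\mathfrak m\in\mathfrak M_n}K(s,\hat s_{\mathfrak m})}\longrightarrow\frac{2r+1+2c}{(2r+3)(2c-1)^{1/(2r+3)}} .$$

The limit equals $1$ if and only if $c=1$.

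AIC is therefore asymptotically optimal for these densities. The slope heuristics of [7] recommends twice the minimal constant, and this is not optimal here once $\mathcal N$ has two elements. Another failure of the factor $2$, for linear smoothers, is described in [10, Sec. 3.3].

## III. PROOF OF THE MAIN RESULTS

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $M,\Gamma,\mathcal N,c$ and the other quantities fixed in the statement or proof at hand. We always take $n$ larger than such a constant, since Theorem 2.1 is trivial for bounded $n$.

We set $x_n=(\log n)^{3/2}$ and $\nu_n=P_n-P$. An event is *negligible* if its probability is $O(n^{-j})$ for every $j$. We write $\psi(u)=e^u-1-u$, so that $K(p,t)=\int p\,\psi(\log(t/p))\,d\mu$ for positive densities.

### A. Proof of Proposition 2.1

For $k\in\mathcal N$, we have $F(c)\ge(k+1)(1/2-c)$, with equality if $\mathcal N=\{k\}$. If $\mathcal N$ contains $k\ne k'$, then $\boldsymbol E\max(S_k-k/2,S_{k'}-k'/2)>0$, so that $F$ is positive slightly to the right of $1/2$. Clearly, $c_{\mathcal N}\le c_{\mathbb N}$.

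For $c>1/2$, Chernoff's bound shows that $\sup_{k\geq0}(S_k-ck)$ has an exponential tail. Hence $F$ is finite and convex, and thus continuous, on $(1/2,\infty)$. Equation (3) now follows from Spitzer's identity [18]: an integrable random walk $(T_k)$ with $T_0=0$ satisfies $\boldsymbol E\max_{k\le r}T_k=\sum_{k=1}^r\boldsymbol E(T_k)_+/k$.

It remains to prove that $F(1)<0$ for $\mathcal N=\mathbb N$. We follow Kingman [13]. Let $U=\sup_{k\ge0}(S_k-k)$, and let $Y$ be an independent copy of $S_1-1$. Then $\boldsymbol EY=-1/2$, $\boldsymbol EY^2=3/4$, and $(U+Y)_+$ has the law of $U$. Set $V=(U+Y)_-$. Computing the first two moments of $U+Y$ gives

$$\boldsymbol EV=\tfrac12,\qquad \boldsymbol EU^2+\boldsymbol EV^2=\boldsymbol EU^2-\boldsymbol EU+\tfrac34 .$$

Therefore $F(1)=\boldsymbol EU-1/2=-\operatorname{Var}V$. This is negative, because $V$ has mean $1/2$ and vanishes with positive probability. $\square$

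### B. Proof of Theorem 2.1

*1) The Problem on One Interval:* Let $\mathcal E_k$ be the set of densities on $[0,1]$ whose logarithm is a polynomial of degree at most $k$. A triple $(p,N,\bar k)$, made of a density, a sample size, and an element of $\mathcal N$, is *admissible* if

$$\|\log p\|_\infty\le2M,\qquad \tfrac12e^{-M}(\bar k+1)^2(\log n)^2\le N\le n .$$

Let $\nu_N$ be the centered empirical measure of $N$ independent observations with density $p$. For $0<\theta\le1$ and $\ell\in\mathcal N$, define

$$\Lambda_k(\theta)=N\sup_{t\in\mathcal E_k}\Big\{\nu_N\Big(\log\frac tp\Big)-\theta K(p,t)\Big\},\qquad G_\ell=\max_{k\in\mathcal N,\,k\le\ell}\{\Lambda_k(\theta)-ck\}, \tag{6}$$

and set $G=G_{\bar k}$. Note that $\Lambda_k(1)$ is the maximal log-likelihood ratio. These variables are studied in Appendix III.

*2) Reduction to the Intervals:* For $I\in m$, let $N_I$ be the number of observations in $I$, and set $\pi_I=P(I)$ and $\hat\pi_I=N_I/n$. Let $\Omega_n$ be the event that

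$$|\hat\pi_I/\pi_I-1|\le(\log n)^{-1/5} \tag{7}$$

for all $I\in m$ and $m\in\mathcal M_n$. There are polynomially many such intervals, and $n\pi_I\ge e^{-M}(\log n)^2$. By Bernstein's inequality, $\Omega_n^c$ is negligible. On $\Omega_n$, the likelihood almost surely has a maximizer in every model.

Let $s_I$ be the conditional density on $I$, rescaled to $[0,1]$, and let $\bar k_I$ be the largest degree allowed by (1). Under (7), the triple $(s_I,N_I,\bar k_I)$ is admissible. Given $(N_I)_{I\in m}$, the rescaled observations form independent samples from the $s_I$. We add an index $I$ to the corresponding variables (6).

Let $\hat s_I$ be the maximum-likelihood estimator of $s_I$ in $\mathcal E_{r_I}$, and set $L_{\mathfrak m}=nP_n(\log(\hat s_{\mathfrak m}/s))$. On $\Omega_n$, the density $\hat s_{\mathfrak m}$ has masses $\hat\pi_I$ and conditional densities $\hat s_I$. Thus

$$L_{\mathfrak m}=nK(\hat\pi,\pi)+\sum_{I\in m}\Lambda_{I,r_I}(1),\qquad K(s,\hat s_{\mathfrak m})=K(\pi,\hat\pi)+\sum_{I\in m}\pi_IK(s_I,\hat s_I). \tag{8}$$

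Let $\chi_m^2=n\sum_I(\hat\pi_I-\pi_I)^2/\pi_I$. By Taylor's formula, each of $nK(\hat\pi,\pi)$, $nK(\pi,\hat\pi)$, and $4nh^2(\pi,\hat\pi)$ equals $(1+o(1))\chi_m^2/2$, uniformly on $\Omega_n$. Lemma 1.1 applies to $\chi_m$ with $d=|m|-1$ and $B^2=e^MR_n$. Since $h(s,\hat s_{\mathfrak m})\ge h(\pi,\hat\pi)$, it shows in particular that, outside a negligible event,

$$h^2(s,\hat s_{\mathfrak m})\ge\frac{|m|}{10n}\qquad\text{for all }\mathfrak m\text{ with }|m|\ge(\log n)^2. \tag{9}$$

*3) Uniform Control of the Likelihood:* Choose $\theta\in(c_{\mathcal N}/c,1)$, $\eta\in(0,1-\theta)$, and $\varepsilon>0$ such that $(1+\varepsilon)/\eta\le C_1$. Taking $t=\hat s_I$ in (6) gives

$$\Lambda_{I,r_I}(1)+(1-\theta)N_IK(s_I,\hat s_I)\le\Lambda_{I,r_I}(\theta).$$

We have $1+\eta<1/\theta$, and $(1-\theta)N_I\ge\eta n\pi_I$ on $\Omega_n$. Hence (8) gives, on $\Omega_n$,

$$L_{\mathfrak m}+\eta nK(s,\hat s_{\mathfrak m})-c(D_{\mathfrak m}+1)\le U_m:=\frac{\chi_m^2}{2\theta}-c|m|+\sum_{I\in m}G_I .$$

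The variable $U_m$ no longer depends on the degrees. Define $\delta$ by

$$3\delta=c-\frac1{2\theta}-\frac{W(\theta c)}\theta=-\frac{F(\theta c)}\theta>0,$$

and let $0\le y\le x_n$. By Lemma 1.1, except with probability $e^{-y}$,

$$\frac{\chi_m^2}{2\theta}\le\Big(\frac1{2\theta}+\delta\Big)|m|+Cy.$$

Now condition on counts $(N_I)_{I\in m}$ that satisfy (7). By Lemma 3.3, independence, and Markov's inequality,

$$\sum_{I\in m}G_I\le\Big(\frac{W(\theta c)}\theta+\delta\Big)|m|+Cy$$

except with probability $e^{-y}+C|m|e^{-x_n/2}$. Together, these bounds give $U_m\le-\delta|m|+Cy$.

Take $y=\min(x+\delta|m|/C,\,x_n)$, so that $U_m\le Cx$, and sum the exceptional probabilities over the partitions using $(\mathbf H)$. We find that, with probability at least $1-Ce^{-x}-Cn^{-2}$,

$$L_{\mathfrak m}+\eta nK(s,\hat s_{\mathfrak m})\le c(D_{\mathfrak m}+1)+Cx\qquad\text{for all }\mathfrak m\in\mathfrak M_n. \tag{10}$$

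*4) Conclusion:* Fix $\mathfrak m$, and write $K_{\mathfrak m}=K(s,\mathcal E_{\mathfrak m})=\sum_I\pi_IK(s_I,\mathcal E_{r_I})$. By (1),

$$(r_I+1)^2K(s_I,\mathcal E_{r_I})\le e^MR_nK_{\mathfrak m}.$$

Lemma 2.1 i), applied on each interval, shows that $z=\log(\bar s_{\mathfrak m}/s)$ satisfies the assumptions of Lemma 2.1 ii) with $N=n$ and $K=K_{\mathfrak m}$. Hence, except with probability $2e^{-\min(x,x_n)}$,

$$n\,|\nu_n(\log(\bar s_{\mathfrak m}/s))|\le\varepsilon nK_{\mathfrak m}+Cx. \tag{11}$$

On $\Omega_n$, this implies $L_{\mathfrak m}\ge-(1+\varepsilon)nK_{\mathfrak m}-Cx$. By definition, $L_{\hat{\mathfrak m}}-cD_{\hat{\mathfrak m}}\ge L_{\mathfrak m}-cD_{\mathfrak m}$. Applying (10) to $\hat{\mathfrak m}$, we obtain

$$\eta nK(s,\tilde s)\le(1+\varepsilon)nK_{\mathfrak m}+cD_{\mathfrak m}+C(1+x).$$

We choose the best $\mathfrak m$ and shift $x$ by a constant to get (4). Since $2h^2\le\min(K,2)$, integration gives (5). $\square$

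### C. Proof of Theorem 2.2

Since $F(c)>0$, monotone convergence provides $\ell\in\mathcal N$ and $A>0$ such that

$$2\delta:=\tfrac12-c+\omega>0,\qquad\text{where }\ \omega=\boldsymbol E\Big[A\wedge\max_{k\in\mathcal N,\,k\le\ell}(S_k-ck)\Big].$$

Let $m$ be the regular partition with $D=\lfloor R_n/(\ell+1)^2\rfloor$ intervals, and take $\theta=1$. Under (7), $N_I\le C(\log n)^2$, while $\|\log s_I\|_\infty$ is bounded by a negative power of $n$. Thus $N_I\|\log s_I\|_\infty\to0$ uniformly.

Taking $t=1$ in (6) shows that $G_{I,\ell}\ge-c\ell-1$. Given the counts, the variables $A\wedge G_{I,\ell}$ are therefore independent and uniformly bounded. By the last assertion of Lemma 3.2, their means tend to $\omega$ uniformly. Moreover, $\chi_m^2/D\to1$ in probability by Lemma 1.1.

Choose the best degree not exceeding $\ell$ on each interval of $m$. By (8) and Chebyshev's inequality, the resulting model satisfies $L_{\mathfrak m}-c(D_{\mathfrak m}+1)\ge\delta D$ with probability tending to one. The same then holds for $\hat{\mathfrak m}$, so that $L_{\hat{\mathfrak m}}\ge\delta D$.

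Since $c_{\mathcal N}<1$, we may use (10) with $1$ in place of $c$ and $x=\log n$. This gives

$$D_{\hat{\mathfrak m}}+1\ge\delta D-C\log n\ge\kappa R_n.$$

By (1), $(D_{\hat{\mathfrak m}}+1)^2\le R_n|\hat m|$. Hence $|\hat m|\ge\kappa R_n$, and (9) completes the proof. $\square$

### D. Proof of Proposition 2.2

*1) Upper Bound:* As $\alpha>1/l$, the function $f=\log s$ is bounded uniformly over the class. Let $\mathfrak m$ and $g$ be given by Lemma 4.1. Then

$$K(s,\mathcal E_{\mathfrak m})\le P(f-g)+\log\int e^g\,d\mu\le P(\psi(g-f))\le C\|g-f\|_2^2,$$

and (5) gives the result.

*2) Lower Bound:* Let $r=\max\mathcal N$. Take a smooth function $\varphi$, supported in $(0,1)$, that is alternately equal to $1$ and $-1$ on $r+2$ successive disjoint intervals. Set $\delta=n^{-1/(2\beta+1)}$ and

$$\log s(x)=a_0+\varepsilon\delta^{\alpha-1/l}\varphi(x/\delta),$$

where $a_0$ is the normalizing constant. By scaling, $s\in\mathcal S(\alpha,l,L)$ for a small $\varepsilon>0$ independent of $n$.

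Suppose that $|m|\le1/\delta$ and $t\in\mathcal E_{\mathfrak m}$. On $[0,\delta)$, the function $\log t-a_0$ is a polynomial of degree at most $r$, so it cannot change sign $r+1$ times. On one of the $r+2$ rescaled intervals, it therefore never has the sign of $\varphi(x/\delta)$. On that interval $|\log(t/s)|\ge\varepsilon\delta^{\alpha-1/l}$, whence $h^2(s,t)\ge\kappa\delta^{2\beta}$.

For the models with $|m|>1/\delta$, (9) gives $h^2(s,\hat s_{\mathfrak m})\ge1/(10n\delta)=\delta^{2\beta}/10$ outside a negligible event. $\square$

### E. Proof of Proposition 2.3

Set $a=r+1$ and $\Delta=n^{1/(2a+1)}$. A model is called *full* if all its degrees equal $r$.

*1) Approximation Error:* Lemma 2.1 i) and the equivalence of norms on polynomials of degree at most $r$ show that, for $t\in\mathcal E_r$,

$$\|\log p\|_\infty\to0\ \text{ and }\ K(p,t)\to0\quad\Longrightarrow\quad\|\log t\|_\infty\to0. \tag{12}$$

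Let $k\le r$ and $|m|\to\infty$. The quantity $K(s_I,\mathcal E_k)$ is the minimum of $\int s_I\,\psi(g-\log s_I)\,d\mu$ over the polynomials $g$ of degree at most $k$. By (12), it is equivalent to half the squared $\mathbb L_2$ distance from $\log s_I$ to these polynomials. Taylor's formula then gives, uniformly in $I$,

$$K(s_I,\mathcal E_k)=|m|^{-2k-2}\big(\gamma_kf^{(k+1)}(x_I)^2+o(1)\big), \tag{13}$$

where $x_I\in I$ and $\gamma_k>0$. For full models, we thus have $K_{\mathfrak m}\sim B_0|m|^{-2a}$ with $B_0>0$. Since $K_{\mathfrak m}$ never vanishes, $K_{\mathfrak m}\ge\kappa|m|^{-2a}$ for all models.

*2) Localization:* All the statements below hold with probability tending to one. By (4), both $\hat{\mathfrak m}$ and the minimizer of the loss satisfy $nK(s,\hat s_{\mathfrak m})\le C\Delta$. By the preceding bound and (9), any such model has $y=|m|/\Delta\in[1/A,A]$ for a large constant $A$. It is also full. Indeed, by (13), a single interval of smaller degree would contribute at least $\kappa n|m|^{-2r-1}\ge\kappa\Delta^2$ to $nK_{\mathfrak m}$.

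*3) Expansion:* We now work uniformly over the full models with $y\in[1/A,A]$. Inequalities (10) and (11) with $x=x_n$ give $nK(s,\hat s_{\mathfrak m})=O(\Delta)$. Hence $K(s_I,\hat s_I)=O(\Delta^2/n)\to0$. By (7) and (12), both $\hat s_{\mathfrak m}/s$ and $\bar s_{\mathfrak m}/s$ tend uniformly to $1$.

Let $v=\log(\hat s_{\mathfrak m}/\bar s_{\mathfrak m})\in\mathcal P_{\mathfrak m}$. By (2), $\nu_n(g)=P((1+o(1))vg)$ for all $g\in\mathcal P_{\mathfrak m}$. The statistic $\chi^2$ of Lemma 1.1 for the centered functions of $\mathcal P_{\mathfrak m}$ is therefore equivalent to $nP(v^2)$. By (1) and (14) below, that lemma applies with $B^2=e^MR_n$, so $nP(v^2)\sim a|m|$.

It follows that $nK(\bar s_{\mathfrak m},\hat s_{\mathfrak m})$ and $nP_n(v)=nK(\hat s_{\mathfrak m},\bar s_{\mathfrak m})$ are both equivalent to $a|m|/2$. Using (11) with $\varepsilon$ arbitrarily small, we obtain

$$\frac{nK(s,\hat s_{\mathfrak m})}\Delta=B_0y^{-2a}+\frac{ay}2+o(1),$$

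$$\frac{cD_{\mathfrak m}-L_{\mathfrak m}}\Delta=B_0y^{-2a}+\Big(c-\frac12\Big)ay+o(1).$$

The second function is minimal at $y_c=(4B_0/(2c-1))^{1/(2a+1)}$, and the first at $y_1$. The value of the first at $y_c$ is $y_c(2a+2c-1)/4$. Taking the ratio gives the limit, which equals $1$ only when $y_c=y_1$. $\square$

## APPENDIX I
## CONCENTRATION OF CHI-SQUARE STATISTICS

In Appendices I–III, we have $N$ independent observations with law $P$ and density $p$, and $\|\cdot\|$ is the norm of $\mathbb L_2(P)$.

*Lemma 1.1:* Let $V$ be a $d$-dimensional space of centered functions such that $\|g\|_\infty\le B\|g\|$ on $V$, where $B^2x_n\le N\le n$. Let $\chi=\sqrt N\sup\{|\nu_N(g)|:g\in V,\ \|g\|\le1\}$ and $\varepsilon>0$. Then

$$\boldsymbol P(\chi^2>(1+\varepsilon)d+Cx)\le e^{-x}\qquad\text{for }0\le x\le x_n.$$

If $d+1\ge(\log n)^2$, we also have $\boldsymbol P(\chi^2<(1-\varepsilon)d)\le e^{-x_n}$.

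*Proof:* Expansion in an orthonormal basis gives $\boldsymbol E\chi^2=d$. Talagrand's inequality, in the two-sided form of Massart [19, Theorem 4], states that for $\eta>0$, each of $\chi-\boldsymbol E\chi$ and $\boldsymbol E\chi-\chi$ exceeds

$$\eta\,\boldsymbol E\chi+C_\eta\big(\sqrt x+Bx/\sqrt N\big)$$

with probability at most $e^{-x}$. Here $Bx/\sqrt N\le\sqrt x$ and $\boldsymbol E\chi\le\sqrt d$, which proves the first claim. Since $\chi^2\le NB^2\le n^2$, we also get

$$d\le\big((1+\eta)\boldsymbol E\chi+C\sqrt{x_n}\big)^2+n^2e^{-x_n}.$$

If $x_n=o(d)$, this yields $\boldsymbol E\chi\ge(1-2\eta)\sqrt d$, and the lower deviation bound proves the second claim. $\square$

## APPENDIX II
## CONTROL OF A LOG-RATIO BY THE KULLBACK–LEIBLER INFORMATION

A polynomial $g$ of degree at most $k$ on $[0,1]$ satisfies Nikolskii's and Markov's inequalities (see [1, eq. (4)] and [14, Ch. 4])

$$\|g\|_\infty\le(k+1)\|g\|_{\mathbb L_2(\mu)},\qquad\|g'\|_\infty\le2k^2\|g\|_\infty. \tag{14}$$

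*Lemma 2.1:* i) Let $\|\log p\|_\infty\le2M$ and $t\in\mathcal E_k$. Set $u=\log(t/p)$, $K=K(p,t)$, and

$$A=10(M+1)+16e^{2M}(k+1)^2K.$$

Then $\|u\|_\infty\le A-2$ and $\|u\|^2\le AK$.

ii) Let a function $z$ and numbers $A,K$ satisfy $\|z\|_\infty\le2A$, $\|z\|^2\le AK$, and $A\le C_0(1+NK/(\log n)^2)$. For each $\eta>0$ and $0\le x\le x_n$,

$$\boldsymbol P\big(N|\nu_N(z)|>\eta NK+Cx\big)\le2e^{-x}.$$

*Proof:* Let $H=\|\log t\|_\infty$. By (14), $|\log t|\ge H/2$ on an interval of length $1/(4(k+1)^2)$. If $H\ge8M+8$, then $\psi(u)\ge|u|-1\ge H/4$ on this interval, so that $H\le16e^{2M}(k+1)^2K$. In either case, $\|u\|_\infty\le H+2M\le A-2$. The elementary inequality $u^2\le(2+|u|)\psi(u)$ completes the proof of i).

For ii), Bernstein's inequality shows that, except with probability $2e^{-x}$,

$$N|\nu_N(z)|\le\sqrt{2NAKx}+2Ax\le\eta NK/2+(2+1/\eta)Ax.$$

It remains to note that $Ax\le C_0x+C_0NK(\log n)^{-1/2}$. $\square$

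## APPENDIX III
## THE GAIN FROM CHOOSING THE DEGREE ON ONE INTERVAL

All triples in this appendix are admissible. Let $1,\phi_1,\phi_2,\dots$ be the orthonormal polynomials of $\mathbb L_2(P)$, and set $b_k=NK(p,\mathcal E_k)$.

*Lemma 3.1:* Let $a>1/(2\theta)$. For all $k\le\bar k$ and $0\le x\le x_n$,

$$\boldsymbol P(\Lambda_k(\theta)>ak+Cx)\le4e^{-x}.$$

*Proof:* Let $V$ be the span of $\phi_1,\dots,\phi_k$, and let $\Pi$ be the orthogonal projection onto $V$. By (14), Lemma 1.1 applies with $B=e^M(k+1)$, and $B^2x_n/N\to0$ uniformly. Set $w=\sum_{j=1}^k\nu_N(\phi_j)\phi_j$, so that $\chi^2=N\|w\|^2$.

For each $y$, $w(y)$ is the integral under $\nu_N$ of $\sum_j\phi_j(y)\phi_j(\cdot)$. Both the sup-norm and the variance of this function are at most $B^2$. By Bernstein's inequality, $|w(y)|\le C(B^2x_n/N)^{1/2}$ except with probability $2e^{-2x_n}$. By (14), $\|w\|_\infty$ is at most twice the maximum of $|w|$ over $2k^2+1$ equally spaced points. Hence $\|w\|_\infty=o(1)$ except with probability $e^{-x_n}$.

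Let $\bar t$ be the information projection of $p$ onto $\mathcal E_k$. Set $\bar u=\log(\bar t/p)$ and $z=\bar u-\Pi\bar u$. With $K=b_k/N$ and $A$ as in Lemma 2.1 i), we have $\|\Pi\bar u\|_\infty\le B\sqrt{AK}\le A/4$. Lemma 2.1 ii) therefore applies to $z$.

For $t\in\mathcal E_k$ and $u=\log(t/p)$, the difference $u-\bar u$ is a polynomial of degree at most $k$. Thus $u-\Pi u-z$ is constant, and

$$\nu_N(u)=\nu_N(z)+P(wu).$$

Fix $\tau\in(1/(2a),\theta)$. The convex conjugate of $\psi$ is $(1+y)\log(1+y)-y$, which is at most $y^2/(2(1-|y|))$ for $|y|<1$. Hence $wu\le\tau\psi(u)+w^2/(2(\tau-|w|))$. Since $NK(p,t)\ge b_k$, we obtain

$$\Lambda_k(\theta)\le\frac{\chi^2}{2(\tau-\|w\|_\infty)}+N\nu_N(z)-(\theta-\tau)b_k.$$

Lemmas 1.1 and 2.1 ii) complete the proof. $\square$

The next lemma says that the uniform density is asymptotically the least favorable one.

*Lemma 3.2:* Fix $\ell\in\mathcal N$. Consider a sequence of triples with $n\to\infty$ and $\bar k\ge\ell$, along which $G_\ell$ converges in law in $[-\infty,\infty]$ to $G_\ell^*$. Then either $G_\ell^*=-\infty$ almost surely, or $G_\ell^*$ is integrable and

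$$\boldsymbol EG_\ell^*\le W(\theta c)/\theta.$$

If $\theta=1$ and $N\|\log p\|_\infty\to0$, then $G_\ell^*$ has the law of $\max_{k\in\mathcal N,\,k\le\ell}(S_k-ck)$.

*Proof:* We pass to subsequences freely. For $k\le\ell$, we have $\Lambda_k(\theta)\le\Lambda_k(\theta/2)-\theta b_\ell/2$. If $b_\ell\to\infty$, Lemma 3.1 thus gives $G_\ell^*=-\infty$. Assume now that $b_\ell$ is bounded.

Let $\bar t$ be the information projection of $p$ onto $\mathcal E_\ell$, and let $\phi=(\phi_1,\dots,\phi_\ell)$. Write $\log\bar t=\text{const}+N^{-1/2}\langle\beta,\phi\rangle$ with $\beta\in\mathbb R^\ell$. The elements of $\mathcal E_\ell$ are

$$t_v=\bar t\,\exp\big(N^{-1/2}\langle v,\phi\rangle-Q(v)/N\big),\qquad Q(v)=N\log\int\bar t\,e^{N^{-1/2}\langle v,\phi\rangle}d\mu,$$

for $v\in\mathbb R^\ell$. We have $NK(p,t_v)=b_\ell+Q(v)$, and $t_v\in\mathcal E_k$ if and only if $v_j=-\beta_j$ for all $j>k$. Consequently,

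$$\Lambda_k(\theta)=T+\sup\{\langle v,Z\rangle-\theta Q(v):\ v_j=-\beta_j\text{ for }j>k\}, \tag{15}$$

where $Z=\sqrt N\nu_N(\phi)$ and $T=N\nu_N(\log(\bar t/p))-\theta b_\ell$. The variable $T$ does not depend on $k$. It has nonpositive mean and is bounded in $\mathbb L_2$ by Lemma 2.1 i). Its limits in law are therefore integrable, with nonpositive mean.

By (14), the $\phi_j$ with $j\le\ell$ are uniformly bounded, so $Z$ converges in law to $(\xi_1,\dots,\xi_\ell)$. Moreover, $\int\bar t\phi_j\,d\mu=0$ by (2), and $\int|\bar t-p|\,d\mu\to0$ by Pinsker's inequality. Hence $Q(v)\to|v|^2/2$ uniformly on compact sets.

We may assume that each $\beta_j$ has a limit in $[-\infty,\infty]$, denoted again by $\beta_j$. For any $\rho>0$, the convexity of $Q$ eventually gives $Q(v)\ge\rho|v|/4$ for all $|v|\ge\rho$. When $|Z|\le\theta\rho/8$, the function maximized in (15) is then at most $-\theta\rho^2/8$ outside the ball of radius $\rho$. We can thus pass to the limit in the suprema in (15). They converge jointly in law to

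$$\frac1{2\theta}\Big(\sum_{j\le\ell}\xi_j^2-\sum_{k<j\le\ell}(\xi_j+\theta\beta_j)^2\Big),$$

where an infinite $\beta_j$ with $j>k$ gives the value $-\infty$. Hence $G_\ell-T$ converges in law to

$$\frac{S_\ell}\theta-\min_{k\in\mathcal N,\,k\le\ell}\Big\{ck+\frac1{2\theta}\sum_{k<j\le\ell}(\xi_j+\theta\beta_j)^2\Big\}. \tag{16}$$

The minimum lies in $[0,c\ell]$ and is a nondecreasing function of the squares. These squares are independent, and each is stochastically smallest when $\beta_j=0$. The mean of (16) is therefore largest when $\beta=0$. In that case, (16) equals $\max_{k\in\mathcal N,\,k\le\ell}(S_k/\theta-ck)$, whose mean is at most $W(\theta c)/\theta$. Taking a joint limit of $T$ and $G_\ell-T$ proves the first assertion.

Finally, if $N\|\log p\|_\infty\to0$, then $b_\ell\le b_0\to0$. Hence $T\to0$ in probability, and $Q(-\beta)=b_0-b_\ell\to0$, which forces $\beta\to0$. $\square$

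*Lemma 3.3:* Let $\theta c>1/2$ and $\delta>0$. There are $C,\tau>0$ such that, for large $n$ and every admissible triple,

$$\boldsymbol P(G>Cx_n)\le Ce^{-x_n/2},\qquad \boldsymbol E\,e^{\tau(G\wedge Cx_n)}\le e^{\tau(W(\theta c)/\theta+\delta)}.$$

*Proof:* Choose $a\in(1/(2\theta),c)$ and set $\gamma=(c-a)/2$. Apply Lemma 3.1 at the level $\min(x+\gamma k/C,\,x_n)$ and sum over $k$. For every $\ell\ge0$ and $0\le x\le x_n/2$, this gives

$$\boldsymbol P\Big(\max_{\ell\le k\le\bar k}\{\Lambda_k(\theta)-ck\}>Cx-\gamma\ell\Big)\le Ce^{-x}. \tag{17}$$

The case $\ell=0$ proves the first claim. It also shows that $G'=G\wedge Cx_n$ satisfies $\boldsymbol P(G'>2Cx)\le Ce^{-x}$ for all $x\ge0$.

Suppose that the second claim fails for every $\tau$. Then there is a sequence of triples, with $n\to\infty$ and $\tau\to0$, along which

$$\boldsymbol E\big[(e^{\tau G'}-1)/\tau\big]\ge W(\theta c)/\theta+\delta. \tag{18}$$

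We may assume that $\bar k$ is constant or tends to infinity. By compactness, we may also assume that $G$ and all the $G_\ell$ converge jointly in law, with limits $G^*$ and $G_\ell^*$ in $[-\infty,\infty]$.

If $\bar k$ is constant, then $G^*=G^*_{\bar k}$. Otherwise, (17) with $x=\gamma\ell/(2C)$ gives

$$\boldsymbol P\big(G^*>\max(G_\ell^*,-\gamma\ell/2)\big)\le Ce^{-\gamma\ell/(2C)},$$

so that $G_\ell^*$ increases to $G^*$ almost surely. In both cases, Lemma 3.2 and monotone convergence yield $\boldsymbol EG^*\le W(\theta c)/\theta$.

The variables $(e^{\tau G'}-1)/\tau$ converge in law to $G^*$, and their positive parts are bounded in $\mathbb L_2$. By Fatou's lemma, the upper limit of their means is at most $\boldsymbol EG^*$. This contradicts (18). $\square$

## APPENDIX IV
## APPROXIMATION WITH VARIABLE DEGREES

*Lemma 4.1:* Take the regular partitions and $\mathcal N=\mathbb N$. Let $f$ have norm at most $L$ in $\mathcal B_{\alpha,l,\infty}([0,1])$, where $l\ge1$ and $\alpha>1/l$. There are $\mathfrak m\in\mathfrak M_n$ and $g\in\mathcal P_{\mathfrak m}$ such that

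$$\|g\|_\infty\le C,\qquad\|f-g\|_2^2+D_{\mathfrak m}/n\le Cn^{-2\alpha/(2\alpha+1)}.$$

*Proof:* Set $q=\min(l,2)$ and $\beta=\alpha+1/2-1/q$. We have

$$q(\beta+1/2)>1,\qquad\beta(\alpha+1)>\alpha. \tag{19}$$

This is clear if $q=2$. If $q=l$, the first inequality reads $l(\alpha+1)>2$, and the second follows from $\beta>\max(1/2,\alpha/2)$.

Fix an integer $a>\alpha$. Let $2^J\le n^{1/(2\alpha+1)}<2^{J+1}$, and let $m$ be the regular partition with $2^J$ intervals. Extend $f$ to a compactly supported element of $\mathcal B_{\alpha,q,\infty}(\mathbb R)$, and expand it in an orthonormal basis of compactly supported wavelets of class $C^a$. Then $f=\sum_{i\ge0}f_i$, where the coefficients of the level-$i$ component $f_i$ have $\ell_q$ norm at most $C2^{-i\beta}$ [20, Ch. 9]. Set

$$A_{i,I}=\|f_i\|_{\mathbb L_2(I)}+2^{-ia}\|f_i^{(a)}\|_{\mathbb L_2(I)}.$$

If $i\ge J$, each wavelet of level $i$ meets a bounded number of intervals. If $i<J$, each wavelet meets at most $C2^{J-i}$ intervals, and contributes to $A_{i,I}$ at most $C2^{(i-J)/2}$ times the modulus of its coefficient. Since $q\le2$ and the supports have bounded overlap,

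$$\Big(\sum_IA_{i,I}^q\Big)^{1/q}\le\begin{cases}C2^{-i\beta},&i\ge J,\\ C2^{-J\beta}2^{(J-i)\alpha},&i<J.\end{cases}$$

Let $e_{I,j}$ be the $\mathbb L_2(I)$ distance from $f$ to the polynomials of degree at most $a2^j$. For $k\ge a$, Jackson's inequality [14, Ch. 7] bounds the distance from $f_i$ to the polynomials of degree at most $k$ by $C(\mu(I)/k)^a\|f_i^{(a)}\|_{\mathbb L_2(I)}$. Thus $e_{I,j}\le C\sum_i\min(1,2^{(i-J-j)a})A_{i,I}$. As $a>\alpha\ge\beta>0$, Minkowski's inequality gives

$$\Big(\sum_Ie_{I,j}^q\Big)^{1/q}\le C2^{-(J+j)\beta}. \tag{20}$$

Let $j_*$ be the largest integer such that $(2a2^{j_*})^2\le R_n2^{-J}$. Let $j(I)$ be the first $j\in\{0,\dots,j_*\}$ with $e_{I,j}^2\le2^j/n$, and set $j(I)=j_*$ if there is none. By (20),

$$\#\{I:j(I)>j\}\le C2^{-(J+j)\beta q}(n2^{-j})^{q/2}\le C2^J2^{-jq(\beta+1/2)}.$$

The first inequality in (19) gives $\sum_I2^{j(I)}\le C2^J$. The second, together with (20) at $j=j_*$, gives

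$$\sum_Ie_{I,j(I)}^2\le C2^J/n+C(2^JR_n)^{-\beta}\le Cn^{-2\alpha/(2\alpha+1)}.$$

It remains to choose bounded approximants. Let $\sigma_k$ be the mean of the partial sums of degrees $0,\dots,k-1$ of the Legendre series on $I$. By Gronwall's theorem, the operators $\sigma_k$ are uniformly bounded on $\mathbb L_\infty(I)$ (see [21, Ch. 2], applied to zonal functions on the two-dimensional sphere). On $I$, set $g=2\sigma_{2k}f-\sigma_kf$ with $k=a2^{j(I)}$. Then $\|g\|_\infty\le C\|f\|_\infty\le C$. Since $g$ is the mean of the partial sums of degrees $k,\dots,2k-1$, we also have $\|f-g\|_{\mathbb L_2(I)}\le e_{I,j(I)}$. The degrees $r_I=2a2^{j(I)}-1$ satisfy (1), and $D_{\mathfrak m}\le C2^J$. $\square$
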